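# Long-Term Debt and the Generalized Euler Equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

When debt is long-term, its price depends on the borrower's future borrowing policy, which can jump. Is the price nevertheless differentiable? We study the Chatterjee–Eyigungor model of sovereign default, with debt chosen from an interval. There is a finite persistent state, and transitory income has a bounded density and does not affect the payoff from default. We prove that (i) a pure Markov equilibrium exists, (ii) the price is Lipschitz in every such equilibrium, and (iii) if the income density is continuous, the price is differentiable outside a countable set. If in addition absolute risk aversion is strictly monotone, and the discount factor and the default payoff receive arbitrarily small shocks with a joint density, then the price is continuously differentiable. The generalized Euler equation then holds at every interior debt choice. Our formula for the marginal price contains no derivative of any policy function.

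Keywords: first-order conditions; generalized Euler equation; long-term debt; sovereign default; nested optimization

## 1 Introduction

A government that sells one more bond weighs the revenue against the cost of repaying it. The revenue depends on how far the bond price falls. So the first-order condition, known as the generalized Euler equation, contains the slope of an endogenous price schedule. For one-period debt and IID income, Clausen and Strub (2020) proved that this slope exists at optimal choices other than the risk-free credit limit. But quantitative work relies on long-term bonds, following Hatchondo and Martinez (2009), Chatterjee and Eyigungor (2012) and Arellano and Ramanarayanan (2012). There the Euler equation is usually derived by assuming differentiability.

**Obstacles.** *Dilution* puts the borrowing policy inside the price. A long-term bond's value depends on its resale price, and hence on how much the government borrows next. The government's problem is not concave, so this policy can jump. Even where it is smooth, its slope depends on the curvature of the price, so each round of differentiation calls for one more derivative.

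*Support functions are missing.* Clausen and Strub's recipe needs a differentiable bound on one side of each nested function. An unresponsive policy bounds the government's value, because the government could have followed it. It does not bound the lenders' payoff, which the government does not maximize.

*Income does not stand in for debt.* Harris and Laibson (2001) use income risk to smooth a continuation value, exploiting the fact that income and assets enter only through cash on hand. Long-term debt also determines how many bonds are already sold, so no shift in income replicates a shift in debt.

*Optimality says little near zero issuance.* A government that issues many bonds avoids steep parts of the price schedule. One that issues almost none hardly cares about the price, although its existing lenders do.

**Results.** We study the model of Chatterjee and Eyigungor (2012) without its debt grid. It has a finite Markov state, in which each state can repeat, and transitory income with a bounded density. The payoff from default does not depend on transitory income, and utility is unbounded below. Section 3 lists all the assumptions.

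Theorem 1 shows that a pure Markov equilibrium exists. Theorem 2 shows that every such equilibrium has a Lipschitz price and a continuously differentiable continuation value. Theorem 3, our main result, assumes a continuous income density and shows that the price is differentiable outside a countable set. This set is empty if absolute risk aversion is strictly monotone and the discount factor and the default payoff have a joint density. No regularity is assumed of any equilibrium object.

**Techniques.** We replace the policy by a family of *cut-offs*. For each price level, we track the income above which the government's choice commands a higher price. A cut-off can move smoothly even when the policy jumps.

We control the cut-offs with a quantitative form of Clausen and Strub's Reverse Calculus. Optimality bounds the slope of the price at a chosen point by its average slope over a longer interval. This gives a quadratic inequality for the price's modulus of continuity, which forces the price to be Lipschitz.

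Finally, we show that a kink in the price requires the government to be indifferent among three options, and that two taste shocks make this a null event.

**Outline.** Section 2 develops the techniques in a one-period problem. Section 3 presents the model, discusses related work and proves the theorems. Section 4 concludes.

## 2 Techniques

This section takes a price schedule \(q\) and a continuation value \(W\) as given. A borrower has debt \(b\in[0,B]\) and income \(y\in Y=[y^-,y^+]\), drawn from a bounded density \(f\). Each bond pays \(\kappa>0\) now, and a fraction \(\delta\in[0,1)\) of it stays outstanding. The borrower can default and receive \(D\). Or he can repay, choose a new debt level \(a\in[0,B]\), and receive

\[
U(y+r(a,b))+\beta W(a),\qquad r(a,b)=q(a)(a-\delta b)-\kappa b. \tag{1}
\]

An old bond is then worth \(\psi(a)=\kappa+\delta q(a)=-\partial r/\partial b\).

We assume that \(U:\mathbb R\to\mathbb R\) is onto and \(C^2\), with \(U'>0>U''\). We assume \(0\le q\le\bar q\) and \(|W|,|D|\le K\), and write \(\bar\psi=\kappa+\delta\bar q\). Finally, for some constants \(k_0,K_0>0\) and all \(a<a'\):

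- **(A1)** \(q(a)\ge q(a')\).
- **(A2)** \(k_0\,q(a')(a'-a)\le W(a)-W(a')\le K_0(a'-a)\), and \(x\mapsto W(x)+K_0x^2\) is convex.
- **(A3)** If \(W(a)=W(a')\), then \(q(a)=q(a')\).

The letter \(C\) denotes positive constants that may change from line to line. They depend on the primitives and the bounds above, but not on the particular \(q\) and \(W\). They are uniform for \(\beta\) in a compact subset of \((0,1)\). All arguments of \(U\) and \(U^{-1}\) lie in a fixed compact interval, on which \(U'\) and \(-U''\) are bounded above and away from zero.

A debt level is *optimal* at \((b,y)\) if it is at least as good as default and every other debt level. We suppose that a best option always exists, and fix a policy that selects one. Let \(V(b,y)\) be the borrower's payoff. Let \(P(b,y)\) be the lenders' payoff per bond, which is \(\psi(a)\) under repayment and zero under default. We wish to differentiate

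\[
\Psi(b)=\int P(b,y)f(y)\,dy .
\]

### 2.1 Revealed Preference

The first lemma adapts a monotonicity argument of Chatterjee and Eyigungor (2012). It does not use (A1).

**Lemma 1** (Sorting Lemma). *Let \(a\) be optimal at \((b,y)\), and let \(a'\) be optimal at a different state \((b',y')\) with \(b'\ge b\) and \(y'\le y\). Then \(a'\ge a\) or \(q(a')\le q(a)\).*

**Proof.** Suppose \(a'<a\) and \(q(a')>q(a)\). Then \(\gamma=\beta(W(a')-W(a))>0\) by (A2) and (A3). Let \(c_0\) and \(c_1\) be consumption under \(a'\) at the two states. Let \(\Delta_0\) and \(\Delta_1\) be the extra consumption from switching to \(a\). Then \(c_1<c_0\) and

\[
\Delta_1=\Delta_0+\delta(b'-b)(q(a')-q(a))\ge\Delta_0 .
\]

Optimality of \(a\) gives \(U(c_0+\Delta_0)-U(c_0)\ge\gamma\), so \(\Delta_0>0\). Strict concavity then gives \(U(c_1+\Delta_1)-U(c_1)>\gamma\), which contradicts the optimality of \(a'\). □

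If repayment is optimal at \((b',y')\), it is strictly optimal at \((b,y)\). So under (A1), the chosen price and \(P\) are non-decreasing in \(y\) and non-increasing in \(b\).

The next lemma bounds the income needed to offset a rise in debt.

**Lemma 2** (Compensation Lemma). *Let \(h>0\). Let \(a\) be optimal at \((b,y)\) and \(a'\) be optimal at \((b+h,y')\), with \(q(a)>q(a')\). Then*

\[
y'-y\le Ch\left(1+\frac{q(a)-q(a')}{W(a)-W(a')}\right).
\]

**Proof.** By (A1)–(A3), \(\gamma=\beta(W(a)-W(a'))>0\). Let \(c_0\) and \(c_1\) be consumption under \(a\) at the two states. Let \(\Delta_0\) and \(\Delta_1\) be the extra consumption from switching to \(a'\). Then

\[
c_1-c_0=y'-y-\psi(a)h,\qquad \Delta_1-\Delta_0=\delta h\,(q(a)-q(a')).
\]

Optimality gives

\[
U(c_0+\Delta_0)-U(c_0)\le\gamma\le U(c_1+\Delta_1)-U(c_1). \tag{2}
\]

In particular \(\Delta_1\ge\gamma/C\). If \(c_1\le c_0\), there is nothing to prove. Otherwise,

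\[
\gamma\le U(c_0+\Delta_1)-U(c_0)-\frac{(c_1-c_0)\Delta_1}{C}
\le\gamma+Ch\,(q(a)-q(a'))-\frac{(c_1-c_0)\gamma}{C}.
\]

Rearranging gives the result. □

### 2.2 Quantitative Reverse Calculus

Define the modulus of continuity and the average steepness of the price by

\[
\omega(h)=\sup_{|a-a'|\le h}|q(a)-q(a')|,\qquad \sigma(a,a')=\frac{q(a)-q(a')}{a'-a}.
\]

Since \(\omega\) is subadditive,

\[
\sigma(a,a')\le 3\,\omega(e)/e\quad\text{whenever } a'-a\ge e/2>0. \tag{3}
\]

Fix debts \(b<b+h\). Let \(I=[\delta b,\delta(b+h)]\) be the corresponding range of zero issuance. For a price level \(\ell>0\) with \(q(B)\le\ell<q(0)\), let \(t(\ell)=\sup\{a:q(a)>\ell\}\). By (A1), for any open interval \(J\),

\[
\text{the levels with } t(\ell)\in J \text{ have measure at most } \omega(|J|). \tag{4}
\]

A pair \((a,a')\) *crosses* \(\ell\) if \(a\) is optimal at \(b\) for some income, \(a'\) is optimal at \(b+h\) for some income, and \(q(a)>\ell\ge q(a')\). In that case \(a\le t(\ell)\le a'\).

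**Lemma 3** (Quantitative Reverse Calculus). *Let \((a,a')\) cross \(\ell\), and write \(t=t(\ell)\).*

*(i) If \(t\notin I\), then \(\dfrac{q(a)-q(a')}{W(a)-W(a')}\le\dfrac{C}{\ell\,\operatorname{dist}(t,I)}\).*

*(ii) If \(e=\operatorname{dist}(t,I\cup\{0,B\})>0\), then \(\sigma(a,a')\le C(1+\omega(e)/e)\).*

**Proof.** (i) Let \(E=q(a)(t-a)+q(a')(a'-t)\). Since \(q>\ell\) on \([a,t)\), (A2) gives

\[
W(a)-W(a')\ge k_0[\ell(t-a)+q(a')(a'-t)].
\]

Hence \(0\le E\le C(W(a)-W(a'))/\ell\). For any \(x\),

\[
r(a',x)-r(a,x)=E-(q(a)-q(a'))(t-\delta x).
\]

By (2), the left side is non-negative at \(x=b+h\), which settles the case \(t>\delta(b+h)\). It is at most \(C(W(a)-W(a'))\) at \(x=b\), which settles the case \(t<\delta b\).

(ii) We first construct a support function for revenue. Suppose \(\hat a\) is optimal at \((\hat b,y)\), with payoff \(v\). Then

\[
y+r(x,\hat b)\le M(x):=U^{-1}(v-\beta W(x))\quad\text{for all }x,
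\]

with equality at \(\hat a\). By (A2), and because \(U^{-1}\) is increasing and \(C^2\), the function \(M(x)-Cx^2\) is concave. So for \(x<\hat a<x'\),

\[
\frac{r(x',\hat b)-r(\hat a,\hat b)}{x'-\hat a}\le\frac{r(\hat a,\hat b)-r(x,\hat b)}{\hat a-x}+C(x'-x).
\]

Subtracting \(q(\hat a)\) from both sides gives

\[
\sigma(\hat a,x')(\delta\hat b-x')\le\sigma(x,\hat a)(\delta\hat b-x)+C(x'-x). \tag{5}
\]

Let \(\eta=e/2\). By (3) we may assume \(a'-a<\eta\). Then \(a-\eta\) and \(a'+\eta\) lie in \([0,B]\).

If \(t<\delta b\), apply (5) with \(\hat b=b\) and \((x,\hat a,x')=(a-\eta,a,a')\). Here \(\delta b-x'\ge\eta\) and \(x'-x\le2\eta\). So \(\sigma(a,a')\le3\sigma(a-\eta,a)+C\).

If \(t>\delta(b+h)\), apply (5) with \(\hat b=b+h\) and \((x,\hat a,x')=(a,a',a'+\eta)\). Here \(x-\delta\hat b\ge\eta\) and \(x'-x\le2\eta\). So \(\sigma(a,a')\le3\sigma(a',a'+\eta)+C\).

In both cases the steepness on the right is at most \(2\omega(e)/e\). □

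### 2.3 Modulus Lemma

We now bound the variation of the lenders' expected payoff by the variation of the price.

**Lemma 4** (Modulus Lemma).

*(i) For \(0<h\le1\), we have \(\Psi(b)-\Psi(b+h)\le\delta\,\omega(3h^{1/3})+Ch^{1/3}\).*

*(ii) Suppose that \(q(a)\ge q_1>0\) whenever \(a\) is optimal at some state. Then, with \(C\) also depending on \(q_1\),*

\[
\Psi(b)-\Psi(b+h)\le\delta\,\omega(h)+Ch+C\sum_{j\ge0}2^{-j}\omega(2^jh)^2 .
\]

**Proof.** A borrower who repays at \((b,y)\) strictly prefers to repay at \((b+h,y')\) if \(y'>y+\bar\psi h\). So the incomes at which he repays \(b\) but not \(b+h\) have measure at most \(\bar\psi h\).

Where he repays both, let \(a(y)\) and \(a'(y)\) be his two choices. Let \(X_\ell\) be the set of such incomes with \(q(a(y))>\ell\ge q(a'(y))\). Integrating over price levels gives

\[
\Psi(b)-\Psi(b+h)\le Ch+\delta\int_0^{\bar q}\Pr(X_\ell)\,d\ell. \tag{6}
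\]

If \(y,y'\in X_\ell\), then \((a(y),a'(y'))\) crosses \(\ell\). So Lemma 2 bounds the diameter of \(X_\ell\), and hence its probability.

(i) Let \(\eta=h^{1/3}\). If \(\ell>\eta\) and \(\operatorname{dist}(t(\ell),I)\ge\eta\), then Lemmas 2 and 3(i) give \(\Pr(X_\ell)\le Ch/\eta^2=C\eta\). By (4), the other levels with \(X_\ell\) non-empty have measure at most \(\eta+\omega(3\eta)\).

(ii) By (A2), Lemma 2 now takes the form

\[
y'-y\le Ch\,(1+\sigma(a,a')). \tag{7}
\]

Incomes with \(a'(y)-a(y)\le h\) contribute at most \(\delta\omega(h)\) to (6) in total. Let \(X_\ell^*\) be the rest of \(X_\ell\), and let

\[
e_\ell=\max\{h,\operatorname{dist}(t(\ell),I\cup\{0,B\})\}.
\]

We claim that \(\Pr(X_\ell^*)\le Ch(1+\omega(e_\ell)/e_\ell)\). If \(e_\ell>h\), this follows from (7) and Lemma 3(ii). If \(e_\ell=h\), cover \(X_\ell^*\) by the part where \(a(y)\le t(\ell)-h/2\) and the part where \(a'(y)\ge t(\ell)+h/2\). For \(y\) and \(y'\) in the same part, \(a'(y')-a(y)\ge h/2\), so (3) and (7) give the claim.

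Now consider the levels with \(2^{j-1}h<e_\ell\le2^jh\). Each has \(\Pr(X_\ell^*)\le Ch+C2^{-j}\omega(2^jh)\). Their points \(t(\ell)\) lie in three open intervals of length \(5\cdot2^jh\), so by (4) these levels have measure at most \(15\,\omega(2^jh)\). Summing over \(j\ge0\) completes the proof. □

### 2.4 Cut-off Lemma

We need the following standard fact of convex analysis.

**Lemma 5** (Tie Lemma). *Let \(v\) be the maximum of a family of \(C^2\) functions on a bounded open convex subset of the plane, with uniformly bounded first and second derivatives. Let \(\alpha(x)\) be the area of the convex hull of the gradients at \(x\) of the functions that attain the maximum there. Then \(\sum_x\alpha(x)\) is bounded by a constant that depends only on the domain and the derivative bounds.*

**Proof.** Adding \(C|x|^2\) makes every function convex. The hull at \(x\), translated by \(2Cx\), then lies in the subdifferential of \(v+C|x|^2\) at \(x\). Subdifferentials at distinct points have disjoint interiors, and all of them lie in one bounded set. □

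In the variables \((b,y)\), repayment with consumption \(c\) has payoff gradient \(U'(c)(-\psi(a),1)\), and default has gradient zero. Call \(b\) *regular* if, at each \(y\in Y\), the gradients of the best options lie on a line. This holds in particular if there are never three best options.

The borrower defaults below, and repays above, the income

\[
T(b)=\min_a\{U^{-1}(D-\beta W(a))-r(a,b)\}.
\]

Let \(\tau_\ell(b)\) be the infimum of the incomes in \(Y\) at which he repays and obtains a price above \(\ell\). Set \(\tau_\ell(b)=y^+\) if there are none.

A function is *strictly differentiable* at \(b\) if its difference quotient between \(b_1\) and \(b_2\) converges as both points tend to \(b\). A function with this property everywhere is \(C^1\).

**Lemma 6** (Cut-off Lemma). *Suppose that \(f\) is continuous on \(\mathbb R\), \(q\) is Lipschitz, \(W\) is differentiable, and the hypothesis of Lemma 4(ii) holds. If \(b\) is regular, then \(\Psi\) is strictly differentiable at \(b\), with*

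\[
-\Psi'(b)=f(T)\,\psi_D^2+\delta\int_{\{\ell:\ \tau_\ell>T\}}f(\tau_\ell)\,\mu_\ell\,d\ell. \tag{8}
\]

*Terms with zero density are read as zero. Here \(\psi_D\) is the common value of \(\psi\) at the debt levels that are optimal at \((b,T)\). If two levels \(a<a'\) are optimal at \((b,\tau_\ell)\), with consumption \(c\) and \(c'\), then*

\[
\mu_\ell=\frac{U'(c)\psi(a)-U'(c')\psi(a')}{U'(c)-U'(c')}. \tag{9}
\]

*If only one level \(t\) is optimal there, with consumption \(c\), then for almost every such \(\ell\),*

\[
\mu_\ell=\psi(t)+\frac{\delta\,U'(c)^2\,|q'(t)|}{\beta\,|U''(c)|\,|W'(t)|}. \tag{10}
\]

**Proof.** Let \(\bar F\) be the survival function of income. By Lemma 1,

\[
\Psi=\kappa\bar F(T)+\delta\int_0^{\bar q}\bar F(\tau_\ell)\,d\ell. \tag{11}
\]

Payoffs are continuous, so limits of optimal choices are optimal. We use this repeatedly.

*Step 1: The cut-offs are Lipschitz.* The function \(T\) is a minimum of affine functions with slopes \(\psi(a)\), so it is concave and Lipschitz. An income between \(\tau_\ell(b)\) and \(\tau_\ell(b+h)\) either lies in \(X_\ell\), or is one at which \(b\) is repaid and \(b+h\) is not. So (7) shows that \(\tau_\ell\) is Lipschitz, uniformly in \(\ell\).

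By dominated convergence, it suffices to differentiate the terms of (11) strictly, for almost every \(\ell\). If a cut-off lies outside the interior of \(Y\), then \(f\) vanishes there and its term has strict derivative zero. So we consider only interior cut-offs.

*Step 2: The default cut-off.* At \((b,T)\), default is a best option, so the line of gradients passes through the origin. Hence \(\psi\) takes a single value \(\psi_D\) on the minimizers that define \(T\). So the concave function \(T\) is strictly differentiable at \(b\), with slope \(\psi_D\). This completes the proof if \(\delta=0\).

Otherwise write \(\psi_D=\kappa+\delta q_D\). If \(\ell<q_D\), then \(\tau_\ell=T\) near \(b\). If \(\ell>q_D\), then \(\tau_\ell(b)>T(b)\). The first term of (11) and the levels below \(q_D\) together give the first term of (8).

*Step 3: Slopes of indifference.* Let \(y_0=\tau_\ell(b)>T(b)\), so that repayment is strictly optimal near \((b,y_0)\). Let \(t=t(\ell)\), which satisfies \(q(t)=\ell\).

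If \(a<a'\) are optimal at the same state, then \(W(a)>W(a')\), so \(c<c'\). Thus multiple optima produce a kink in \(V(b,\cdot)\). This function is convex up to a quadratic, so it has only countably many kinks. Also, \(q\) maps null sets to null sets. After discarding a null set of levels, we may therefore assume that:

- \(t\in(0,B)\), and \(q\) is differentiable at \(t\);
- if several debt levels are optimal at \((b,y_0)\), then \(t\) is not an isolated point of that set.

Take states converging to \((b,y_0)\). Take pairs \(a_n<a_n'\) with \(a_n\le t\le a_n'\), converging to levels \(a\) and \(a'\) that are optimal at \((b,y_0)\). Let \(c_n\) and \(c_n'\) be the corresponding consumption levels, and let \(\mu_n\) be the ratio in (9). We claim that \(c_n<c_n'\) eventually, and that \(\mu_n\) has a limit \(\mu_\ell\) that does not depend on the sequences.

If \(a<a'\), the limit is (9). By regularity, it is the same for every pair of distinct optimal levels.

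If \(a=a'=t\), then

\[
\frac{c_n'-c_n}{a_n'-a_n}\to q(t)+q'(t)(t-\delta b)=-\frac{\beta W'(t)}{U'(c)}>0,
\]

by the first-order condition at \(t\) and (A2). Since

\[
\mu_n=\psi(a_n)+\frac{\delta\,U'(c_n')\,(q(a_n)-q(a_n'))}{U'(c_n)-U'(c_n')},
\]

the limit is (10).

If both cases can occur, then \(t\) is a limit of other optimal levels. Pairing them with \(t\) shows that (9) and (10) agree. This proves the claim.

*Step 4: A sandwich.* Let \(b_1\ne b_2\) tend to \(b\), and put \(\varepsilon=(b_2-b_1)^2\). Let \(a\) be the choice at \((b_1,\tau_\ell(b_1)+\varepsilon)\), and let \(a'\) be the choice at \((b_2,\tau_\ell(b_2)-\varepsilon)\). Then \(a<t\le a'\).

The gain from choosing \(a'\) over \(a\) is non-positive at the first state and non-negative at the second. Its partial derivatives in \(b\) and \(y\) are the numerator of (9) and minus the denominator. The mean value theorem and Step 3, applied along subsequences, give

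\[
\tau_\ell(b_2)-\tau_\ell(b_1)-2\varepsilon\le(\mu_\ell+o(1))(b_2-b_1).
\]

Exchanging \(b_1\) and \(b_2\) gives the opposite bound. So \(\tau_\ell\) has strict derivative \(\mu_\ell\) at \(b\). □

## 3 Long-Term Debt

We build on Chatterjee and Eyigungor (2012), whose model descends from Eaton and Gersovitz (1981). They introduced the transitory income shock in order to obtain a pure equilibrium on a finite debt grid. Theorem 1 removes the grid. Long-term debt models can have several equilibria (Aguiar and Amador, 2020), so we prove regularity for all of them.

The closest work on first-order conditions is by Mateos-Planas, McCrary, Ríos-Rull and Wicht (2022). They characterize equilibrium by a generalized Euler equation that contains derivatives of decision rules. As we recall it, a later version of their paper obtains existence and differentiability by adding small noise and taking the limit of finite-horizon economies. A common way to smooth these models is to attach an extreme-value shock to every debt level, as in Dvorkin, Sánchez, Sapriza and Yurdagul (2021). Here no shock is attached to individual debt levels, and Theorems 1, 2 and 3(i) need only income risk.

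The idea of smoothing non-convex choices by averaging over income appears in Dierker, Dierker and Trockel (1980), who obtain a mean demand that is \(C^1\) almost everywhere. Their consumers face exogenous budget sets. Our borrower's budget set is built from the price whose regularity is in question.

**Model.** A state \(s\) follows a finite Markov chain with transition matrix \(\Pi\), where \(\Pi_{ss}>0\) for all \(s\). Given \(s\), two shocks are drawn, independently of each other and of the past.

- Income \(y\) has a bounded density \(f_s\). The convex hull of its support is \(Y_s=[y_s^-,y_s^+]\subset(0,\infty)\).
- Tastes \(z=(\beta,d)\) have a distribution \(\nu_s\) with compact support in \((0,1)\times\mathbb R\). Here \(\beta\) is the discount factor and \(d\) is utility in the period of default. This distribution may be a point mass, as it is in Chatterjee and Eyigungor's model.

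Utility \(U:(0,\infty)\to\mathbb R\) is \(C^2\), with \(U'>0>U''\) and \(U(0+)=-\infty\). A borrower who repays receives (1), with \(q(\cdot,s)\) and \(W(\cdot,s)\), and must keep consumption positive.

A borrower who defaults receives \(d+\beta Z(s)\). He is excluded from credit, and returns without debt with probability \(\rho\in[0,1]\) each period. Thus

\[
Z(s)=\rho W(0,s)+(1-\rho)\sum_{s'}\Pi_{ss'}\big[u_{s'}+\hat\beta_{s'}Z(s')\big], \tag{12}
\]

where \(\hat\beta_s=\mathbb E[\beta\mid s]\), and \(u_s\) is expected period utility during exclusion. Default is costly in the weak sense that \(u_s\le\mathbb E[U(y)\mid s]\) and \(\Pr(U(y)>d\mid s)>0\) for all \(s\). Lenders are risk-neutral and face a gross interest rate \(R\ge1\).

An *equilibrium* (pure and Markov) consists of bounded functions \(q\ge0\) and \(W\), and a policy that selects a best option at each \((b,s,y,z)\). The policy is measurable in the shocks, and

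\[
q(b,s)=R^{-1}\,\mathbb E_s[P(b,s',y',z')],\qquad W(b,s)=\mathbb E_s[V(b,s',y',z')]. \tag{13}
\]

Here \(\mathbb E_s\) averages over next period's state and shocks.

**Reformulation.** By (13), \(q\le\bar q:=\kappa/(R-\delta)\). So consumption is at most \(\bar c=\max_s y_s^++\bar qB\). Let \(\bar u\) bound \(|U(\bar c)|\), \(|d|\) and \(|u_s|\), and let \(K=\bar u/(1-\max\beta)\). Because default is always available, (12) and (13) give \(|W|,|Z|\le K\). Likewise, any candidate with \(0\le q\le\bar q\) and \(|W|\le K\) yields \(|Z|,|V|\le K\).

Choose \(\underline c\in(0,\min_s y_s^-)\) with \(U(\underline c)<-2K\). Consuming \(\underline c\) or less is worse than default. We may therefore modify \(U\) outside a neighbourhood of \([\underline c,\bar c]\) so that it is defined on \(\mathbb R\) and satisfies the assumptions of Section 2. This does not change the set of equilibria.

Section 2 then applies at each \((s,z)\), with uniform constants, once (A1)–(A3) are checked. From now on, \(\omega\) is the largest of the moduli of the functions \(q(\cdot,s)\).

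### 3.1 Existence

Take a candidate \((q,W)\) within the bounds above, and an optimal policy. Let \((q^+,W^+)\) be the right sides of (13).

**Lemma 7.** *The pair \((q^+,W^+)\) satisfies (A2), with constants that depend only on the primitives. Every equilibrium satisfies (A1)–(A3).*

**Proof.** Each option's payoff has uniformly bounded first and second derivatives in \(b\). This gives the upper bound and the convexity in (A2). For the lower bound we use a lazy borrower, as in Clausen and Strub (2020). A borrower with debt \(b<b'\) can copy the choice made at \(b'\), so

\[
V(b)-V(b')\ge(\min U')\,P(b')\,(b'-b).
\]

Taking expectations gives (A2) with \(k_0=R\min U'\).

Now consider an equilibrium, and suppose \(W(b,s)=W(b',s)\) with \(b<b'\). Then \(q(b',s)=0\) by (A2). So \(V(b)\) and \(V(b')\) both equal the default payoff almost surely. For each \((s',z')\), there is at most one income at which repaying \(b\) is optimal and ties with default. Hence \(q(b,s)=0\), which proves (A3).

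Let \(\Lambda\) be the supremum of \(q(b',s)-q(b,s)\) over all \(s\) and \(b\le b'\). By Lemma 1, \(P(b')-P(b)\le\delta\Lambda\) at every shock. So \(\Lambda\le(\delta/R)\Lambda\). Hence \(\Lambda=0\), which is (A1). □

**Theorem 1.** *An equilibrium exists.*

**Proof.** *Step 1: An invariant set.* Under (A1)–(A3), Lemma 4(i) shows that the modulus of \(q^+\) satisfies

\[
\omega^+(h)\le(\delta/R)\,\omega(3h^{1/3})+C_1h^{1/3}\qquad(h\le1).
\]

Fix \(\theta\in(\delta/R,1)\) and set \(h_0=B\). Choose \(h_{n+1}\in(0,1]\) so small that \(3h_{n+1}^{1/3}\le h_n\) and \(C_1h_{n+1}^{1/3}\le(\theta-\delta/R)\theta^n\bar q\). Then

\[
\omega(h_n)\le\theta^n\bar q\quad\Longrightarrow\quad\omega^+(h_{n+1})\le\theta^{n+1}\bar q. \tag{14}
\]

Let \(\mathcal A\) be the set of candidates that satisfy (A1), (A2), and \(\omega(h_n)\le\theta^n\bar q\) for all \(n\). It contains \((0,0)\), is convex, and is compact in the uniform norm. Its members satisfy (A3): if \(W(a)=W(a')\) with \(a<a'\), then \(q\) vanishes on \((a,a']\), and hence at \(a\) by continuity.

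Use the policy that selects the smallest optimal debt level if there is one, and defaults otherwise. By Lemmas 1 and 7 and (14), the map \((q,W)\mapsto(q^+,W^+)\) sends \(\mathcal A\) into itself.

*Step 2: Continuity.* Let \((q_n,W_n)\to(q,W)\) in \(\mathcal A\). All payoffs converge uniformly, so \(W_n^+\to W^+\).

Fix \((b,s,z)\). At almost every \(y\), the Lipschitz function \(V(b,\cdot)\) is differentiable, so all best options have the same marginal utility of income. Either default is the only best option, or all best options involve repayment and the same consumption. In the second case they share the same \(W\), and by (A3) the same price.

Hence \(P_n\to P\) almost surely. So \(q_n^+\to q^+\) pointwise, and uniformly by compactness. Schauder's theorem gives a fixed point. □

By induction on (14), every equilibrium belongs to \(\mathcal A\). So equilibrium prices are equicontinuous.

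### 3.2 Lipschitz Prices

The price may be zero at high debt levels. To use Lemma 4(ii), we show that the borrower stays away from them.

**Lemma 8.** *There is \(q_1>0\) such that, in every equilibrium, every optimal debt level has a price of at least \(q_1\).*

**Proof.** A borrower without debt can remain so. Combining this with (12) gives

\[
W(0,s)-Z(s)\ge(1-\rho)\sum_{s'}\Pi_{ss'}\hat\beta_{s'}\,[W(0,s')-Z(s')].
\]

It follows that \(W(0,\cdot)\ge Z\).

Choose \(b_0>0\) so that \(U(y-\bar\psi b_0)>d\) has positive probability in every state. On this event, retiring any debt \(x\le b_0\) beats default. So \(q\ge1/C\) for debts up to \(b_0\).

Let \(\varepsilon=(1-\delta)b_0/2\), and suppose \(a\) is optimal at \((b,s,y,z)\). We claim that \(q(x,s)\ge1/C\) for all \(x\le\delta b+\varepsilon\). We need only consider \(x>b_0\), in which case \(b>b_0\) and \(x\le b-\varepsilon\).

The choice \(a\) is at least as good as default at \((b,s,y_s^+,z)\). With debt \(x\), it gives at least \(\kappa\varepsilon\) more consumption. So it strictly beats default for all shocks in a ball of fixed radius around \((y_s^+,z)\). Balls of fixed radius centred in a compact support have probability bounded away from zero. Since \(\Pi_{ss}>0\), the claim follows.

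It remains to treat \(a>\delta b+\varepsilon\). Comparing \(a\) with the choice \(\delta b\), and using (A2) and the claim,

\[
C\,q(a,s)\ge W(\delta b,s)-W(a,s)\ge k_0\,\varepsilon\,q(\delta b+\varepsilon,s)\ge1/C.\qquad\square
\]

**Theorem 2.** *In every equilibrium, \(q(\cdot,s)\) is non-increasing and Lipschitz, with a constant that depends only on the primitives. Moreover, \(W(\cdot,s)\) is \(C^1\), with*

\[
W_b(b,s)=-\mathbb E_s[U'(c')P(b,s',y',z')], \tag{15}
\]

*where \(c'\) is next period's consumption and the integrand is zero under default.*

**Proof.** Lemma 8 allows us to substitute Lemma 4(ii) into (13). Since \(\delta/R<1\), the term \((\delta/R)\omega(h)\) can be moved to the left. This gives

\[
\omega(h)\le C_2h+C_2\sum_{j\ge0}2^{-j}\omega(2^jh)^2\qquad(0<h\le B). \tag{16}
\]

*Step 1: A Hölder bound.* By equicontinuity, there is \(t_0\in(0,B]\), common to all equilibria, with \(C_2\,\omega(t_0)\sum_j2^{-j/4}\le\tfrac12\). The terms of the sum with \(2^jh>t_0\) add up to at most \(2\bar q^2h/t_0\).

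For \(\varepsilon\in(0,B)\), let \(L\) be the supremum of \(\omega(h)/h^{3/4}\) over \([\varepsilon,B]\), which is finite. On this interval, (16) gives

\[
\omega(h)\le Ch+\tfrac12Lh^{3/4}.
\]

So \(L\le2CB^{1/4}\), whatever the value of \(\varepsilon\). Hence \(\omega(h)\le Ch^{3/4}\).

*Step 2: A Lipschitz bound.* The terms with \(2^jh\le t_0\) now add up to at most

\[
Ch\sum_{j:\ 2^jh\le t_0}(2^jh)^{1/2}\le Ch .
\]

So (16) gives \(\omega(h)\le Ch\).

*Step 3: The continuation value.* Fix \(b\). By Step 2 of the proof of Theorem 1, almost surely all best options have the same derivative \(-U'(c')P\) in \(b\). Danskin's theorem and dominated convergence give (15). At the same shocks the integrand is continuous at \(b\), because limits of best options are best options. So \(W_b\) is continuous. □

### 3.3 The Generalized Euler Equation

**Theorem 3.** *Suppose each \(f_s\) is continuous on \(\mathbb R\), and consider any equilibrium.*

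*(i) There is a countable set \(N\subset[0,B]\) outside which every \(q(\cdot,s)\) is differentiable, with*

\[
q_b(b,s)=-\frac1R\,\mathbb E_s\left[f_{s'}(T)\,\psi_D^2+\delta\int_{\{\ell:\ \tau_\ell>T\}}f_{s'}(\tau_\ell)\,\mu_\ell\,d\ell\right]. \tag{17}
\]

*The terms in brackets are those of Lemma 6, evaluated at \((b,s',z')\).*

*(ii) Suppose also that \(-U''/U'\) is strictly monotone and that, under each \(\nu_s\), \(\beta\) has no atoms and \(d\) has no atoms conditional on \(\beta\). Then \(N\) can be taken to be empty, and every \(q(\cdot,s)\) is \(C^1\) on \([0,B]\).*

*(iii) If \(a\in(0,B)\setminus N\) is optimal at \((b,s,y,z)\), with consumption \(c\), then*

\[
U'(c)\big[q(a,s)+q_b(a,s)(a-\delta b)\big]=\beta\,\mathbb E_s\big[U'(c')P(a,s',y',z')\big]. \tag{18}
\]

**Proof.** By Theorem 2 and Lemma 8, the Cut-off Lemma applies at every \((s',z')\). Step 1 of its proof shows that the functions \(\Psi\) are uniformly Lipschitz.

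Let \(N\) be the set of debts that fail to be regular with positive \(\nu_{s'}\)-probability for some \(s'\). By dominated convergence, \(q(\cdot,s)\) is strictly differentiable outside \(N\) and satisfies (17).

*Step 1: \(N\) is countable.* Fix \(s'\). Let \(\alpha(b,z)\) be the supremum, over \(y\in Y_{s'}\), of the area of the convex hull of the gradients of the best options. It is upper semicontinuous in \(z\), and it is positive exactly when \(b\) is not regular.

The Tie Lemma, in the variables \((b,y)\), gives \(\sum_b\alpha(b,z)\le C\) for every \(z\). So the numbers \(\int\alpha(b,z)\,d\nu_{s'}\) sum to at most \(C\) over any finite set of debts. Only countably many of them can be positive. This proves (i).

*Step 2: Ties among three debt levels.* Assume the conditions in (ii), and fix \((b,s')\). With \(\xi=1/\beta\), the borrower ranks debt levels by

\[
\xi\,U(y+r(a,b))+W(a,s').
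\]

In the variables \((y,\xi)\), this has gradient \((\xi U'(c),U(c))\).

Three distinct optimal debt levels have distinct consumption levels in \([\underline c,\bar c]\). Their gradients lie on a curve whose slope, \(d(\xi U')/dU=\xi U''/U'\), is strictly monotone. So they are not collinear. By the Tie Lemma, such ties occur at only countably many points \((y,\xi)\). Since \(\beta\) has no atoms, almost surely there is no income at which three debt levels are optimal.

*Step 3: Ties involving default.* Now fix \(\beta\) as well. The value of repaying has only countably many kinks in \(y\), and it does not depend on \(d\). Default can tie with two optimal debt levels only if \(T(b)\) is one of these kinks. But \(T(b)\) is strictly increasing in \(d\), which has no atoms conditional on \(\beta\). So this event also has probability zero.

By Steps 2 and 3, each \(b\) is almost surely regular. So \(N\) is empty, and \(q(\cdot,s)\) is strictly differentiable everywhere. This proves (ii).

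*Step 4: The first-order condition.* The objective (1) is differentiable at \(a\), and \(a\) is an interior maximum. Setting its derivative to zero and substituting (15) gives (18). □

The conditions on utility hold for every constant relative risk aversion of at least one. The conditions on tastes in (ii) hold for every joint density of \((\beta,d)\), however small its support.

Formula (17) splits the marginal price into two parts. The first is *default*. An extra bond raises the default cut-off by \(\psi_D\), and lenders lose \(\psi_D\) per bond at that margin. The second is *dilution*. An extra bond raises by \(\mu_\ell\) the income that the government needs before it keeps the price above \(\ell\).

Neither part involves a derivative of the policy, or a second derivative of \(q\) or \(W\). If the policy jumps between \(a\) and \(a'>a\) at an income \(y>T\), the jump contributes \(\delta f_{s'}(y)(q(a,s')-q(a',s'))\mu_\ell\) to the bracket. Differentiating the policy under the expectation in (13) misses this term.

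**Credit Limits.** Clausen and Strub (2020) showed that a one-period borrower does not exhaust a risky credit limit. The analogous conclusion holds for long-term debt.

**Corollary 1.** *Under the conditions of Theorem 3(ii), marginal revenue is strictly positive at every optimal \(a\in(0,B)\). So the borrower never chooses an interior peak of the Laffer curve. Given \((b,s)\), he chooses no interior debt level with positive probability.*

**Proof.** By (15), (A2) and Lemma 8, the right side of (18) is positive. So the bracket on the left is positive. Given \((a,b,s,z)\), neither depends on \(y\), whereas \(U'(c)\) is strictly decreasing in \(y\). So (18) holds for at most one income. □

**Final Remarks.** Theorems 1 and 2 allow the truncated normal shock used by Chatterjee and Eyigungor. Theorem 3 requires the density to vanish at the ends of its support. We have not constructed an equilibrium with a kinked price under a continuous density, so we do not claim that the taste shocks are necessary.

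The proofs use the assumption that the default payoff is independent of transitory income. They therefore do not literally contain Clausen and Strub's model, in which it depends on current income. We also do not treat several maturities, recovery after default, or uniqueness.

## 4 Conclusion

Long-term debt gives lenders a stake in a policy that is chosen without regard to them and that need not be continuous. In the model studied here, income risk alone is enough for an equilibrium to exist and for every equilibrium price to be Lipschitz. With a continuous income density, kinks can come only from three-way ties. Under strictly monotone absolute risk aversion, two small taste shocks remove them, and the generalized Euler equation holds at every interior choice.

The argument never establishes that the policy is differentiable. It uses optimality to control the incomes at which the policy crosses each price level, and then differentiates those incomes. This approach may also be useful in other nested problems in which one party's payoff depends on another's monotone choice.
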